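# Horizon-free dynamic programs for joint communication and control in a multi-agent MDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sudhakara, Kartik, Jain and Nayyar gave a finite-horizon dynamic program for two agents with independent dynamics who can pay to reveal their states. We strengthen this result for any number $N\ge2$ of such agents, with finite state and action spaces and a reliable, unconstrained channel whose price is at most $\rho$. We first show that each value function is a multilinear term plus a remainder whose regularity does not depend on the horizon, the dynamics or the control costs. The remainder becomes jointly concave after adding $(N-1)\rho$ times the entropy, and this coefficient is sharp. For time-invariant models we then obtain an average-cost dynamic program with no ergodicity assumption. It yields one stationary strategy that is within a model-dependent constant of optimal at every horizon. Finally, for fixed $N$ and fixed state and action spaces, we compute near-optimal strategies using lists of beliefs whose size is independent of the horizon.

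## 1 Introduction

Cooperating agents who see only their own states must decide when pooling their information is worth its price. Sudhakara et al. [2021, Theorem 1] solve this problem for two agents with independent dynamics, using a dynamic program over a coordinator's beliefs. The program is exact, but general POMDP theory says little about it over long horizons. The usual Lipschitz bound on its value functions grows with the horizon and the control costs, and so do the resulting belief grids. The general theory also does not guarantee an average-optimal strategy.

In this paper, we remove these limitations. Our starting point is that an agent can start communication by itself, in any one of its states. Under an optimal plan, its expected loss from not knowing the joint state is therefore at most $\rho$ *conditionally on each local state*, however rare. This controls both the slope and the curvature of the value function.

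**Contributions.** Throughout, spaces are finite, dynamics are independent, and communication is reliable and always available. Agent $i$ has $n_i$ states, and $d=\sum_i(n_i-1)$.

(i) We prove an entropic concavity property of the value functions, with a sharp coefficient. For fixed state spaces, their non-multilinear part is determined within $\eta$ by $O((\rho/\eta)^{d/2})$ numbers. The exponent is optimal when action sets are unrestricted (Theorem 1).

(ii) For every time-invariant model, including periodic and multichain ones, we solve the average-cost optimality equations. The optimal average cost is linear in the joint initial distribution, and one stationary strategy has bounded regret over all horizons (Theorem 2).

(iii) For fixed $N$ and fixed spaces, we compute strategies with error $\eta$ per step. The operation count is linear in the horizon and independent of the control costs. For average cost, it depends only polylogarithmically on the costs and on the smallest positive transition probability (Theorem 3).

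**Related Work.** Costly state sharing was studied by Xuan et al. [2001]. Goldman and Zilberstein [2008] decompose such problems into plans executed between communications, an idea we use in Section 6. The closest work is Sudhakara et al. [2021] and its journal version [2024], which apply the common information approach of Nayyar et al. [2013]. They also treat erasures and communication constraints, which we do not. Tang et al. [2023] give an anytime solver for discounted coordinator problems. Liu et al. [2026] and You and Zhang [2026] study joint communication and control under quasi-classical information and in linear-quadratic systems, respectively.

A uniform belief grid [Lovejoy, 1991] with the generic Lipschitz bound uses on the order of $((T\|c\|+\rho)/\eta)^d$ product beliefs for error $\eta$ per step. Halving such an exponent for concave or semiconcave functions is a classical idea [Dudley, 1974; Bronshtein, 1976; Akian et al., 2008; Gaubert et al., 2011]. What is new here is that the curvature constant is proportional to $\rho$, whatever the horizon and costs.

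For average-cost POMDPs, optimality equations are known under additional conditions [Platzman, 1980]. In general, only $\varepsilon$-optimal strategies are guaranteed [Rosenberg et al., 2002], and approximating the value is undecidable [Madani et al., 2003]. Our proof combines the regularity theorem with the vanishing discount method [Ross, 1968] and a multichain decomposition in the manner of Ross and Varadarajan [1991].

**Notation.** Superscripts index agents and subscripts index time. We write $\mathcal X=\prod_i\mathcal X^i$ and $n=\max_i n_i$, and assume $d\ge1$. The set of product distributions on $\mathcal X$ is $\mathcal P$. We identify $\pi\in\mathcal P$ with its marginals $(\pi^1,\dots,\pi^N)$, and concavity refers to these coordinates. We put $\langle\pi,w\rangle=\sum_x\pi(x)w(x)$ and $H(\pi)=-\sum_{i,a}\pi^i(a)\ln\pi^i(a)$. The Euclidean norm is $|\cdot|$, the supremum norm is $\|\cdot\|$, and $\mathrm{TV}$ is total variation distance. We always take $0<\eta\le\rho$.

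## 2 Problem Formulation

There are $N\ge2$ agents. Agent $i$ has state $X^i_t\in\mathcal X^i$ and action $U^i_t\in\mathcal U^i$. Its next state has law $P^i_t(\cdot|X^i_t,U^i_t)$. All initial states and transition noises are independent. We write $P_t$ for the product kernel and $P_tw(x,u)=\sum_yP_t(y|x,u)w(y)$.

**Information structure and decision strategies:** At time $t$, each agent observes its own state and announces a bit. If any bit is 1, everyone learns $X_t$ and the team pays $\kappa_t(X_t)\in[0,\rho]$. The agents then act, and the team pays $c_t(X_t,U_t)\in\mathbb R$. An agent's decisions may depend on its own past states and actions and on the *public history*, which consists of the bits and revealed states so far.

**Strategy optimization problem:** Let $J^\sigma_T(\pi)$ be the expected total cost of the first $T$ steps under strategy $\sigma$ when $X_1\sim\pi\in\mathcal P$. Let $J_T^*=\min_\sigma J^\sigma_T$. In a time-invariant model we also minimize the average cost $\limsup_T J^\sigma_T(\pi)/T$.

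## 3 Preliminary Results and the Coordinator's Dynamic Program

A *prescription pair* $(S,\lambda)$ consists of a possibly empty rectangle $S=\prod_iS^i$ and maps $\lambda^i:\mathcal X^i\to\mathcal U^i$. Agent $i$ is silent exactly when $X^i_t\in S^i$, and plays $\lambda^i(X^i_t)$ if everyone is silent. Let $\Phi_t(\pi,S,\lambda)\in\mathcal P$ be the law of $X_{t+1}$ given silence, when $X_t\sim\pi$. Put $c^\lambda_t(x)=c_t(x,\lambda(x))$. For $w\in\mathbb R^{\mathcal X}$ and $F:\mathcal P\to\mathbb R$, define

$$
\begin{aligned}
\ell_t(\pi,S,\lambda;w)&=\langle\pi,\ 1_{S^c}(\kappa_t+w)+1_Sc_t^\lambda\rangle,\\
Q_t[w,F](\pi)&=\min_{S,\lambda}\{\ell_t(\pi,S,\lambda;w)+\pi(S)F(\Phi_t(\pi,S,\lambda))\},\\
q_t[F](x)&=\min_u\{c_t(x,u)+F(P_t(\cdot|x,u))\}.
\end{aligned}
$$

The term containing $\Phi_t$ is zero if $\pi(S)=0$. The dynamic program is

$$V_{T+1}=0,\qquad v_t=q_t[V_{t+1}],\qquad V_t=Q_t[v_t,V_{t+1}].\tag{1}$$

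Call $F$ *polyhedral* if $F(\pi)=\min_{\alpha\in\mathcal A}\langle\pi,\alpha\rangle$ for a finite set $\mathcal A$. In that case let $\mathcal B$ consist of the vectors $x\mapsto(c_t+P_t\alpha)(x,\lambda(x))$, over all $\lambda$ and $\alpha\in\mathcal A$. Then

$$q_t[F](x)=\min_{b\in\mathcal B}b(x),\qquad Q_t[w,F](\pi)=\min_{S,\,b\in\mathcal B}\langle\pi,1_{S^c}(\kappa_t+w)+1_Sb\rangle.\tag{2}$$

Hence every $V_t$ is polyhedral, and $V_t(\delta_x)=v_t(x)$.

**Lemma 1.** *$J_T^*=V_1$. An optimal strategy uses a minimizing pair of $Q_t$ at the current belief and, after a communication, a minimizing action of $q_t$.*

*Proof.* For two agents this is the dynamic program of Sudhakara et al. [2021]. Appendix A gives the argument for general $N$. ∎

For $o\in\mathcal X$, the *chart* $\mathcal P_o$ consists of the beliefs with $\pi^i(o^i)\ge1/n$ for all $i$. The charts cover $\mathcal P$. On $\mathcal P_o$ we use the $d$ coordinates $z_{i,a}=\sqrt{\pi^i(a)}$, $a\ne o^i$. They range over the convex set $\{z\ge0:|z^i|^2\le1-1/n\text{ for all }i\}$.

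Put $K=2nN\rho$. We call $G:\mathcal P\to\mathbb R$ *regular* if:

- **(R1)** $0\le G\le\rho$ and $|G(\pi)-G(\mu)|\le\rho\sum_i\mathrm{TV}(\pi^i,\mu^i)$.
- **(R2)** $G+(N-1)\rho H$ is jointly concave.
- **(R3)** For every point $z_*$ of a chart, there is $p\in[-2\rho,2\rho]^d$ such that $G(z)\le G(z_*)+p\cdot(z-z_*)+K|z-z_*|^2$ throughout the chart.

Pointwise limits of regular functions are regular.

**Lemma 2 (Communication regularizes).** *If $F$ is polyhedral and $w\le q_t[F]$, then $Q_t[w,F]-\langle\cdot,w\rangle$ is regular. So is $\langle\cdot,\kappa_t\rangle$.*

*Proof.* See Appendix B. ∎

The lemma needs no bound on $F$, so nothing accumulates from one step to the next.

## 4 Regularity of the Coordinator's Value Functions

**Theorem 1.** *In every model of Section 2, the function $R_t=V_t-\langle\cdot,v_t\rangle$ is regular for every $t\le T$. Moreover:*

*(a) For every $N\ge2$, the coefficient $(N-1)\rho$ in (R2) cannot be lowered, even for one-step models with binary states and actions.*

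*(b) $R_t$ is determined within uniform error $\eta$ by $O((\rho/\eta)^{d/2})$ numbers of $O(\log(2\rho/\eta))$ bits each.*

*(c) If action sets are unrestricted, any encoding that determines $V_1$ within uniform error $\eta$ needs $\Omega((\rho/\eta)^{d/2})$ bits on some one-step model, as $\eta/\rho\to0$.*

*The implied constants depend only on $N,n_1,\dots,n_N$.*

*Proof.* Regularity is Lemma 2 with $F=V_{t+1}$ and $w=v_t$. See Appendix C for (a)–(c). ∎

For two agents, (R2) says that $R_t+\rho H$ is concave in the pair $(\pi^1,\pi^2)$. Equation (2) alone gives concavity in one marginal at a time.

## 5 The Average-Cost Dynamic Program

Let the model be time-invariant. Given $g\in\mathbb R^{\mathcal X}$, call $u$ *conserving* at $x$ if $Pg(x,u)=g(x)$. Let $q^*$ be $q$ restricted to conserving actions. Let $Q^*$ be $Q$ restricted to pairs for which $\lambda(x)$ is conserving at every $x\in S$ with $\pi(x)>0$.

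**Theorem 2.** *For every time-invariant model of Section 2, there are $g,v\in\mathbb R^{\mathcal X}$ and a regular function $R$ such that $h=\langle\cdot,v\rangle+R$ satisfies*

$$g(x)=\min_uPg(x,u),\qquad g+v=q^*[h],\qquad\langle\cdot,g\rangle+h=Q^*[g+v,h].\tag{3}$$

*Let $\sigma^*$ be a stationary strategy that uses minimizers of $Q^*$ and $q^*$. There is a constant $C$, depending on the model, such that for all $T$ and $\pi\in\mathcal P$,*

$$T\langle\pi,g\rangle-C\le J_T^*(\pi)\le J_T^{\sigma^*}(\pi)\le T\langle\pi,g\rangle+C.\tag{4}$$

*In particular, $\sigma^*$ is average-optimal, with average cost $\langle\pi,g\rangle$.*

*Proof.* We first solve an auxiliary model with no irreversible moves. Each agent makes boundedly many such moves in expectation, and (R1) bounds the effect of each one. See Appendix D for details. ∎

**Remark 1.** The $\beta$-discounted cost of a strategy equals $(1-\beta)\sum_T\beta^{T-1}J_T^\sigma$. By (4), $\sigma^*$ is also within $2C$ of optimal for every discount factor $\beta<1$.

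## 6 Computing Near-Optimal Strategies

In this section, $N$, the state and action spaces, and an arbitrarily small $\zeta>0$ are fixed. Implied constants depend only on them. We count operations on a real RAM.

**Lemma 3 (Pruning).** *From $M$ pairs $(\mu_j,s_j)\in\mathcal P\times\mathbb R$, one can select $O((\rho/\eta)^{d/2})$ pairs such that, for every regular $G$,*

$$\min_{j\text{ selected}}\{s_j+G(\mu_j)\}\le\min_j\{s_j+G(\mu_j)\}+\eta.$$

*This takes $O(M\log(2\rho/\eta)+(\rho/\eta)^{d/2+\zeta})$ operations.*

*Proof.* See Appendix E. ∎

**Theorem 3.** *(a) Given a model with horizon $T$ and a belief $\pi\in\mathcal P$, one can compute a strategy $\sigma$ with $J^\sigma_T(\pi)\le J_T^*(\pi)+\eta T$ in*

$$O\big(T\min\{T,\rho/\eta\}\,(\rho/\eta)^{d/2+\zeta}\big)$$

*operations.*

*(b) For a time-invariant model, let $p_{\min}$ be the least positive local transition probability, and put $\Lambda=\log\big(2+\frac{\|c\|+\rho}{\eta\,p_{\min}}\big)$. In $O(\Lambda^{O(1)}(\rho/\eta)^{d/2+1+\zeta})$ operations, one can compute a strategy whose average cost is at most $\langle\pi,g\rangle+\eta$ for every $\pi\in\mathcal P$. The strategy uses $O(\rho/\eta)$ public memory states.*

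*Proof.* Between communications, the belief evolves deterministically. We search its trajectories forward and prune them by Lemma 3. See Appendix F for details. ∎

**Remark 2.** The constants include the number of prescription pairs, which is exponential in the local state sizes. The lower bound in Theorem 1(c) concerns representation size. We do not claim that the running times are optimal.

## 7 Conclusion

For finite agents with independent dynamics, a reliable option to communicate bounds the slope and curvature of the non-multilinear part of the value function in terms of its price. This gives an average-cost dynamic program without ergodicity assumptions, and approximations whose size does not grow with the horizon. The proofs use the fact that a request to communicate always succeeds. Erasures and communication constraints would need another argument.

## Appendix A: Proof of Lemma 1

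The stated strategy has cost $V_1$ by (1). For the converse, fix any strategy.

Once a public history is fixed, agent $i$'s states and decisions are functions of its own initial state and past noises. The history occurs exactly when, for each $i$, these functions agree with what it records about agent $i$. This is a product event. The agents' private histories are therefore independent given any public history of positive probability.

We show by backward induction that the remaining cost, given a public history with belief $\pi$ at time $t$, is at least $V_t(\pi)$. Write $V_{t+1}=\min_\alpha\langle\cdot,\alpha\rangle$. After a communication reveals $x$, the induction hypothesis bounds the remaining cost below by $\min_\alpha E[(c_t+P_t\alpha)(x,U_t)]\ge v_t(x)$. Applying the hypothesis after silence as well, the total is at least

$$\min_\alpha E\big[1_{\rm comm}(\kappa_t+v_t)(X_t)+1_{\rm silence}(c_t+P_t\alpha)(X_t,U_t)\big].$$

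By independence, each agent's bit and its action under silence are distributed as a private randomization given $X^i_t$. For fixed $\alpha$, the expectation is thus an average of its values under deterministic pairs $(S,\lambda)$. By (2), it is at least $V_t(\pi)$. ∎

## Appendix B: Proof of Lemma 2

Drop the time index. By (2), the first function has the form

$$G(\pi)=\min_{S,b}\langle\pi,r_{S,b}\rangle,\qquad r_{S,b}=1_{S^c}\kappa+1_Sb,$$

where $b$ ranges over finitely many *nonnegative* vectors. The second function has this form with the single vector $b=\kappa$. Nonnegativity and the choice $S=\emptyset$ give $0\le G\le\rho$. By continuity, and compactness of the range of $p$ in (R3), it suffices to consider beliefs of full support.

**Conditional bound.** Let $r=r_{S,b}$ attain the minimum at $\pi$, and put $e^i(a)=E_\pi[r(X)\mid X^i=a]$. Removing $a$ from $S^i$ makes $r$ equal to $\kappa$ on $\{x^i=a\}$ and changes nothing elsewhere. Minimality therefore gives

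$$0\le e^i(a)\le\rho.\tag{5}$$

**Derivatives.** Along a smooth curve of product beliefs through $\pi$, put $\varphi(s)=\langle\pi_s,r\rangle$ and $\xi^i=\dot\pi^i/\pi^i$. At $\pi$,

$$\varphi'=\sum_i\langle\dot\pi^i,e^i\rangle,\qquad\varphi''=\sum_i\langle\ddot\pi^i,e^i\rangle+\sum_{i\ne k}E_\pi[r(X)\xi^i(X^i)\xi^k(X^k)].$$

We have $r\ge0$ and $\sum_{i\ne k}\xi^i\xi^k\le(N-1)\sum_i(\xi^i)^2$. Conditioning on $X^i$ and using (5),

$$\varphi''\le\sum_i\langle\ddot\pi^i,e^i\rangle+(N-1)\rho\,I,\qquad I=\sum_{i,a}\frac{\dot\pi^i(a)^2}{\pi^i(a)}.\tag{6}$$

Along a segment in either the marginals or the chart coordinates, $G$ is a minimum of finitely many polynomials. It is therefore piecewise polynomial, and its derivative can only jump downward. So it suffices to bound the derivatives on each piece.

**(R1) and (R2).** On a segment from $\pi$ to $\mu$ in the marginals, (5) gives $|\varphi'|\le\rho\sum_i\mathrm{TV}(\pi^i,\mu^i)$. Here $\ddot\pi^i=0$ and the second derivative of $H$ is $-I$, so (6) gives (R2).

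**(R3).** On a chart segment $z+s\delta$, for $a\ne o^i$ we have $\dot\pi^i(a)=2z_{i,a}\delta_{i,a}$ and $\ddot\pi^i(a)=2\delta_{i,a}^2$. Also $\dot\pi^i(o^i)=-2z^i\cdot\delta^i$ and $\ddot\pi^i(o^i)\le0$. Since $|z^i|^2/\pi^i(o^i)\le n-1$, we get $I\le4n|\delta|^2$. Thus

$$\varphi''\le(2+4n(N-1))\rho|\delta|^2\le2K|\delta|^2,$$

and $G-K|z|^2$ is concave.

If $r$ is a minimizer at $z_*$, then $\langle\pi(z),r\rangle-K|z|^2$ touches this concave function from above at $z_*$. Its gradient there is consequently a supergradient. This gives (R3) with $p_{i,a}=2(z_*)_{i,a}(e^i(a)-e^i(o^i))\in[-2\rho,2\rho]$. ∎

## Appendix C: Proof of Theorem 1(a)–(c)

**(a)** Take $T=1$, binary states and actions, and $\kappa\equiv\rho$. The correct joint action is all ones at the all-ones state, and all zeros elsewhere. It costs $0$, and every other action costs $A>0$. Then $v_1=0$.

Let $\pi^i(1)=s<1/2$ for all $i$. There are three kinds of prescription pair:

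- Silence with $\lambda\equiv0$ costs $As^N$.
- Any pair with $S\ne\mathcal X$ costs at least $\rho s$.
- Silence with some $\lambda^i(a)=1$ is wrong whenever $X^i=a$ and another agent has state $0$. It costs at least $As(1-s)\ge As^N$.

So $R_1=As^N$ wherever $As^{N-1}<\rho$. If $R_1+\theta H$ is concave, two differentiations in $s$ give $\theta\ge(N-1)As^{N-1}(1-s)$ in this region. Choose $A=(1-s_0)\rho/s_0^{N-1}$, evaluate at $s=s_0$, and let $s_0\to0$. A coefficient valid for all these models satisfies $\theta\ge(N-1)\rho$.

**(b)** Let $Y$ be a Euclidean $2\sqrt{K\eta}$-net of $[-5K,K]^d$ with $O((\rho/\eta)^{d/2})$ points. Put $\psi_y(z)=y\cdot z+2K|z|^2$. For each chart and $y\in Y$, store $a_y=\max_z\{R_t(z)-\psi_y(z)\}$. Clearly $R_t\le\min_y(a_y+\psi_y)$.

Given $z_*$ and its vector $p$ from (R3), choose $y$ so that $e=p-4Kz_*-y$ has $|e|^2\le4K\eta$. Then

$$(R_t-\psi_y)(z)-(R_t-\psi_y)(z_*)\le e\cdot(z-z_*)-K|z-z_*|^2\le\eta.$$

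Hence $a_y+\psi_y(z_*)\le R_t(z_*)+\eta$. Each $a_y$ has magnitude $O(\rho)$. Round it to precision $\eta$, and replace $\eta$ by $\eta/2$ throughout.

**(c)** Scale so that $\kappa\equiv\rho=1$. Put $p_0=(2n)^{-N}$, $\gamma=p_0/(8N+4)$ and $s=\sqrt{3\eta/\gamma}$, with $\eta$ small enough that $s\le1$. Choose a set $\mathcal N$ of $\Omega(s^{-d})$ beliefs whose marginal probabilities are all at least $1/(2n)$, and whose vectors of marginals are at mutual distance at least $s$.

Each agent's action set is $\mathcal N$. For $\chi\in\{0,1\}^{\mathcal N}$, write $\nu=u^1$ and define

$$c(x,u)=1[\text{the actions are not all equal}]+\gamma\Big(s^2\chi(\nu)+\sum_i\big(|\nu^i|^2-2\nu^i(x^i)\big)\Big).$$

The second term has magnitude at most $p_0/4$. At $\pi\in\mathcal N$, every joint state has probability at least $p_0$. Any prescription other than silence with one common constant action therefore costs at least $3p_0/4$, and is not optimal. Consequently,

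$$V_1(\pi)=\gamma\min_{\nu\in\mathcal N}\Big\{s^2\chi(\nu)+\sum_i\big(|\nu^i-\pi^i|^2-|\pi^i|^2\big)\Big\}=3\eta\chi(\pi)-\gamma\sum_i|\pi^i|^2.$$

These $2^{|\mathcal N|}$ value functions are at mutual distance at least $3\eta$, so they need distinct encodings. ∎

## Appendix D: Proof of Theorem 2

**Step 0: Discounted equations.** The map $F\mapsto Q[q[\beta F],\beta F]$ is a $\beta$-contraction. Apply Lemma 1 with discounted costs, and Lemma 2 to the iterates from $0$. In the limit, the optimal discounted cost satisfies

$$v_\beta=q[\beta V_\beta],\qquad V_\beta=Q[v_\beta,\beta V_\beta]=\langle\cdot,v_\beta\rangle+R_\beta,$$

where $R_\beta$ is regular and $V_\beta(\delta_x)=v_\beta(x)$.

For any $k\in\mathbb R^{\mathcal X}$, put $\tilde v=v_\beta-k$, $\tilde g=(1-\beta)k$ and $\tilde h=\langle\cdot,\tilde v\rangle+R_\beta$. Substitution gives

$$\tilde g+\tilde v=q[\beta\tilde h],\qquad\langle\cdot,\tilde g\rangle+\tilde h=Q[\tilde g+\tilde v,\beta\tilde h],\tag{7}$$

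where both operators now use the stage cost $c+\beta(Pk-k)$.

**Step 1: An auxiliary model.** Tucker's theorem [1956] states that for every real matrix $A$ there are vectors $y\ge0$ and $f$ with $Ay=0$, $A^\top f\ge0$ and $y+A^\top f>0$ in every coordinate. For agent $i$, apply it to the matrix with columns $\delta_a-P^i(\cdot|a,u)$.

Call $(a,u)$ *recurrent* if $y^i(a,u)>0$, and *transient* otherwise. After scaling $f^i$,

$$f^i(a)-P^if^i(a,u)\ge1[(a,u)\text{ is transient}].$$

Let $D_t$ count the agents using a transient pair at time $t$. Telescoping shows that, under any strategy,

$$E\sum_{t\ge1}D_t\le2\sum_i\|f^i\|.\tag{8}$$

Call a local state *live* if it has a recurrent action. Since $Ay^i=0$, recurrent pairs lead only to live states. The auxiliary model, marked by bars, is defined as follows:

- At a live state, every transient action is replaced by a fixed recurrent one, in both the dynamics and the cost.
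- Every other local state is made absorbing.

In this model, let each agent independently choose actions at live states with probabilities proportional to $y^i$. Each local chain has a strictly positive invariant measure, namely $\sum_uy^i(a,u)$ on live states and $1$ elsewhere. So the joint chain has one too, and all its states are recurrent. This chain gives positive probability to every transition that is possible in the auxiliary model.

It follows that $\mathcal X$ splits into communicating *classes*, each closed under all auxiliary actions. Within a class, a centralized policy following shortest paths reaches any target in expected time at most $D=|\mathcal X|p_{\min}^{-N|\mathcal X|}$.

**Step 2: Solving the auxiliary model.** Let $x,x'$ be in one class. From $x$, the agents can communicate at every step until they reach $x'$. Using $\|\bar v_\beta\|\le(\|c\|+\rho)/(1-\beta)$ and $1-\beta^j\le j(1-\beta)$, we obtain

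$$\bar v_\beta(x)-\bar v_\beta(x')\le\rho+2D(\|c\|+\rho).$$

In (7), let $k$ be constant on each class, equal to $\bar v_\beta$ at a fixed representative. Then $\bar Pk=k$, and $\tilde v,\tilde g$ are bounded uniformly in $\beta$. By (R1) and Arzelà–Ascoli, all terms converge uniformly along a sequence $\beta\to1$. The limits satisfy

$$\bar g+\bar v=\bar q[\bar h],\qquad\langle\cdot,\bar g\rangle+\bar h=\bar Q[\bar g+\bar v,\bar h].\tag{9}$$

Here $\bar g$ is constant on classes and $\bar h-\langle\cdot,\bar v\rangle$ is regular. In particular, $\bar h$ is Lipschitz for $\sum_i\mathrm{TV}$, with some constant $L$.

**Step 3: The lower bound.** Run the $T$-step optimal strategy of Lemma 1 in the original model. Let $\Pi_t$ be its belief and $B_t$ its total cost at step $t$.

Evaluate the same step's decisions, from $\Pi_t$, in the auxiliary model. The control cost changes by at most $2\|c\|D_t$. Given the outcome of the communication stage, the next marginal of agent $i$ changes in total variation by at most the conditional probability that its pair is transient. Thus (9) implies

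$$E[\bar g(X_t)+\bar h(\Pi_t)]\le E[B_t+\bar h(\Pi_{t+1})+(2\|c\|+L)D_t].$$

Summing and using (8) gives $J_T^*(\pi)\ge E\sum_{t\le T}\bar g(X_t)-C_1$, with $C_1$ independent of $T$ and $\pi$.

Consider the fully observed finite MDP with kernel $P$ and stage cost $\bar g$. By multichain MDP theory [Puterman, 1994, Chapter 9], its optimal gain $g$, some vector $b$, and a deterministic stationary policy $\phi$ satisfy

$$Pg(x,u)\ge g(x),\qquad\bar g(x)+Pb(x,u)\ge g(x)+b(x),\tag{10}$$

with equality in both for $u=\phi(x)$. Hence $E\sum_{t\le T}\bar g(X_t)\ge T\langle\pi,g\rangle-2\|b\|$. This proves the lower bound in (4) and the first equation in (3).

**Step 4: A matching strategy.** Communicate at every step and follow $\phi$ until the first time $\tau$ at which the state is recurrent for $\phi$. Then $E\tau$ is bounded uniformly in $\pi$, and $Eg(X_\tau)=\langle\pi,g\rangle$ by (10).

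By (8), a recurrent class of $\phi$ uses no transient local pair. So its local states are live, and it lies within one auxiliary class. Both $g$ and $\bar g$ are constant on it. Averaging (10) against its invariant law shows that they are equal there.

From $X_\tau$, follow the minimizers in (9), replacing actions as in Step 1. The local states stay live, so the system behaves exactly as the auxiliary model. By (9), the next $j$ steps cost at most $j\,g(X_\tau)+2\|\bar h\|$. The whole strategy therefore satisfies $J_T\le T\langle\pi,g\rangle+C_2$ for all $T$ and $\pi$.

**Step 5: The optimality equations.** Steps 3 and 4 and the identity in Remark 1 show that $V_\beta-\langle\cdot,g\rangle/(1-\beta)$ is bounded uniformly in $\beta$. Use (7) with $k=g/(1-\beta)$, and pass to a sequence $\beta\to1$ along which $\tilde v\to v$ and $R_\beta\to R$ uniformly.

The added stage cost is $\beta(Pg-g)/(1-\beta)$. It is zero for conserving actions and tends to $+\infty$ for the others. At each fixed belief or state there are finitely many choices, and a conserving one exists, namely $S=\emptyset$ or $u=\phi(x)$. The limit of (7) therefore gives the last two equations in (3).

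Under $\sigma^*$, the expectation $Eg(X_t)$ is constant. Telescoping (3) gives

$$J_T^{\sigma^*}(\pi)=T\langle\pi,g\rangle+h(\pi)-Eh(\Pi_{T+1}),$$

which completes (4). ∎

## Appendix E: Proof of Lemma 3

An *$\varepsilon$-kernel* of a finite point set is a subset whose width in every direction is at least $1-\varepsilon$ times that of the set. For $M$ points in $\mathbb R^{d+1}$, with $d$ fixed, a kernel of size $O(\varepsilon^{-d/2})$ can be computed in $O(M\log(1/\varepsilon)+\varepsilon^{-d/2-\zeta})$ operations [Arya et al., 2017, Theorem 1.1; for the plane, Chan, 2006].

Shift the scores so that $\min_js_j=0$. Discard those above $\rho$, since by (R1) they cannot be minimizers. Assign each remaining belief to a chart. In each chart, select an $\eta/(2Kd)$-kernel of the points $(z_j,\ s_j+K|z_j|^2)$.

Fix a regular $G$. Let $(z_*,s_*)$ minimize $s_j+G(z_j)$, and take $p$ from (R3). In that chart,

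$$f_j=s_j+p\cdot(z_j-z_*)+K|z_j-z_*|^2$$

is an affine function of the lifted point. Its range has length at most $\rho+2\rho d+Kd\le2Kd$. The kernel therefore contains a point with $f_j\le\min_lf_l+\eta\le s_*+\eta$. By (R3),

$$s_j+G(z_j)\le f_j+G(z_*)\le s_*+G(z_*)+\eta.\qquad∎$$

## Appendix F: Proof of Theorem 3

### F.1 Searching between communications

Number consecutive stages $1,\dots,m$, and fix vectors $w_1,\dots,w_m$. A *schedule* is a sequence of at most $m$ prescription pairs ending with $S=\emptyset$. It is followed until the first communication, at stage $\tau$. Its *charge* is

$$Z=E\Big[\sum_{k<\tau}c_k(X_k,U_k)+(\kappa_\tau+w_\tau)(X_\tau)\Big].$$

The least charge among schedules of length at most $j$ is $W_1^j(\pi)$, where

$$W_j^j=\langle\cdot,\kappa_j+w_j\rangle,\qquad W_k^j=Q_k[w_k,W_{k+1}^j]\quad(k<j).$$

Call $j$ *admissible* if $w_k\le q_k[W^j_{k+1}]$ for all $k<j$. In that case every $W_k^j-\langle\cdot,w_k\rangle$ is regular, by Lemma 2.

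The procedure $\mathrm{Search}(\pi,\theta)$ starts with the single label $(\pi,-\theta)$. Each label remembers the prescriptions that produced it. At stages $k=1,\dots,m$:

1. Prune the labels $(\mu,a)$ by Lemma 3, using the scores $a+\langle\mu,w_k\rangle$.
2. For each remaining label and each $(S,\lambda)$, compute $a'=a-\eta+\ell_k(\mu,S,\lambda;w_k)$.
3. If $\mu(S)=0$ and $a'\le0$, return the corresponding schedule, with this $S$ replaced by $\emptyset$.
4. If $\mu(S)>0$, pass the label $(\Phi_k(\mu,S,\lambda),\,a'/\mu(S))$ to the next stage.

The search fails if it returns nothing.

**Lemma 4.** *Search takes $O(m(\rho/\eta)^{d/2+\zeta})$ operations. Any returned schedule has $Z\le\theta+\eta E\tau$. Search succeeds if $W_1^j(\pi)\le\theta$ for some admissible $j\le m$.*

*Proof.* Each stage has $O((\rho/\eta)^{d/2})$ labels, so Lemma 3 gives the operation count.

Along the ancestry of a label, put $p_k=P(\tau\ge k)$. By induction, $p_ka_k=-\theta+\sum_{l<k}p_l(\ell_l-\eta)$. The return condition is therefore $Z-\eta E\tau-\theta\le0$.

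For the last claim, we show that until the search succeeds, each stage $k\le j$ begins with a label satisfying $a+W_k^j(\mu)\le0$. This holds for $k=1$. After pruning, some label satisfies $a+W_k^j(\mu)\le\eta$. If $k<j$, its optimal pair gives $a'+\mu(S)W^j_{k+1}(\Phi_k)\le0$. This either returns a schedule or produces the required label. If $k=j$, the choice $S=\emptyset$ returns a schedule. ∎

### F.2 Finite horizon

Let $m=\lceil\rho/\eta\rceil$. The *checkpoints* are the multiples of $m$ up to $T$, together with a dummy time $T+1$. We force communication at checkpoints and temporarily set its price there to zero. The omitted cost is at most $\rho\lfloor T/m\rfloor\le\eta T$.

We construct $w_t$ backward from $w_{T+1}=0$. Let $W_t$ be the least charge of a schedule from time $t$ that ends by the first checkpoint at or after $t$. We maintain $w_t\le q_t[W_{t+1}]$. Thus the length up to that checkpoint is admissible, and

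$$\langle\pi,w_t\rangle\le W_t(\pi)\le\langle\pi,w_t\rangle+\rho.$$

Bisect this interval using Search. Search succeeds at the upper endpoint, and failure at $\theta$ proves $\theta<W_t(\pi)$. Stop when the interval has length at most $\eta$. Since $\tau\ge1$, we obtain a number $\underline W_t(\pi)\le W_t(\pi)$ and a schedule with

$$Z\le\underline W_t(\pi)+2\eta E\tau.\tag{11}$$

Set $w_{t-1}=q_{t-1}[\underline W_t]$. This preserves the invariant and needs evaluations only at the $O(1)$ beliefs $P_{t-1}(\cdot|x,u)$. At time 1, evaluate at the initial belief.

Backward induction gives $w_t\le v_t$ and $W_t\le V_t$. Away from checkpoints, this follows from monotonicity of $q_t$ and $Q_t$. At a checkpoint, $W_t=\langle\cdot,w_t\rangle\le\langle\cdot,v_t\rangle\le V_t$ by (R1).

The strategy starts with the schedule for the initial belief. After each communication, it plays the action attaining $w_t(x)$ and starts the schedule for the resulting belief. By (11) and backward induction, its cost from the start of a schedule at time $t$, without checkpoint prices, is at most $\underline W_t+2\eta(T+2-t)$. Its true total cost is thus at most

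$$V_1(\pi)+2\eta(T+1)+\eta T\le V_1(\pi)+5\eta T.$$

There are $O(T\log(2\rho/\eta))$ searches, each with at most $\min\{T+1,m\}$ stages. Rescaling $\eta$ and $\zeta$ proves (a).

### F.3 Average cost

Construct the auxiliary model of Appendix D, which requires linear programs of fixed size. Fix a class $\mathcal E$, with gain $\bar g_{\mathcal E}$, and keep $m=\lceil\rho/\eta\rceil$.

An *option* $\omega$ at a known state $x\in\mathcal E$ is an action followed by a schedule. Let $C_\omega$ be its expected cost, including the final communication. Let $L_\omega=E\tau\in[1,m]$ be its expected duration and $P_\omega$ the law of the revealed state. For $w\in\mathbb R^{\mathcal E}$, put

$$\Delta_\omega(w,\theta)=C_\omega-\theta L_\omega+\langle P_\omega,w\rangle-w(x).$$

**Good options exist.** From any $x$, follow the minimizers in (9), but force communication at stage $m$. Since $\bar h\ge\langle\cdot,\bar v\rangle$, the loss from forcing is at most $\rho P(\tau=m)\le\eta L_\omega$. So $\Delta_\omega(\bar v,\bar g_{\mathcal E}+\eta)\le0$.

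Given any $w$, apply this at a state maximizing $w-\bar v$ on $\mathcal E$. We conclude that whenever $\theta\ge\bar g_{\mathcal E}+\eta$, some option has $\Delta_\omega(w,\theta)\le0$.

**Finding them.** Use the stage cost $\bar c-\theta$ and $w_k=w$ on $\mathcal E$, and set both to zero outside $\mathcal E$. For every $x\in\mathcal E$ and $u$, run

$$\mathrm{Search}\big(\bar P(\cdot|x,u),\ w(x)-\bar c(x,u)+\theta\big).$$

Suppose some option has $\Delta_\omega(w,\theta)\le0$, and let $j$ be the least schedule length of such an option. Then $j$ is admissible. On $\mathcal E$ this follows from minimality of $j$ and time invariance. Outside $\mathcal E$ it holds because the complement is closed and $\kappa\ge0$.

By Lemma 4, we either find an option with $\Delta_\omega(w,\theta+\eta)\le0$, or all searches fail and we learn that $\theta<\bar g_{\mathcal E}+\eta$.

**Collecting enough options.** Let $\mathcal O$ be a finite set of options containing all those of length one. It defines a communicating semi-Markov decision process on $\mathcal E$. Its optimal average cost is attained by a deterministic stationary policy and equals

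$$\theta_{\mathcal O}=\max\{\theta:\text{some }w\text{ has }\Delta_\omega(w,\theta)\ge0\text{ for all }\omega\in\mathcal O\}$$

[Puterman, 1994, Section 11.4].

We have $\theta_{\mathcal O}\ge-\|c\|$. The constraints of length one then give $w^*\le2\|c\|+\rho+\bar Pw^*$ for any optimal $w^*$. By the hitting-time bound in Step 1 of Appendix D, we may normalize $w^*\in[0,D']^{\mathcal E}$, where $D'=(2\|c\|+\rho)D$.

For fixed $\theta$, run the ellipsoid method from a ball containing $[-\eta,D'+\eta]^{\mathcal E}$. At each center, find an option as above, add it to $\mathcal O$, and cut with the inequality $\Delta_\omega(w,\theta+\eta)>0$, which the center violates. Stop if the searches fail, if a cut excludes every $w$, or if the volume falls below $\eta^{|\mathcal E|}$. This takes $O(\Lambda)$ iterations.

In the last two cases, $\theta_{\mathcal O}<\theta+2\eta$. Otherwise, since $L_\omega\ge1$, the open cube of side $\eta$ centered at $w^*$ would satisfy every cut.

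So each run either proves $\theta<\bar g_{\mathcal E}+\eta$ or produces a set with $\theta_{\mathcal O}<\theta+2\eta$. Bisect $\theta\in[-\|c\|,\|c\|+\rho+\eta]$ to precision $\eta$. After $O(\Lambda^2)$ searches in total, we have a set of $O(\Lambda)$ options with $\theta_{\mathcal O}\le\bar g_{\mathcal E}+4\eta$. Linear programming gives its optimal policy.

**Assembling the strategy.** Do this for every class, and let $\hat g$ equal $\theta_{\mathcal O}$ on that class. The finite MDP with kernel $P$ and stage cost $\hat g\le\bar g+4\eta$ has optimal gain at most $g+4\eta$.

As in Step 4 of Appendix D, communicate and follow its optimal policy until a recurrent state is reached. Then switch to the option policy for that state's class. The average cost is at most $\langle\pi,g\rangle+4\eta$. The public memory holds the phase, the last revealed state, and the elapsed time, which is at most $m$. Rescaling $\eta$ proves (b). ∎
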